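# The Critical Mass of a Committed Minority in Spatial Weighted Median Opinion Dynamics with Higher-Order Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted median is valued in opinion dynamics for its robustness. This work determines how much of that robustness remains when agents also respond to groups. The higher-order model of Chen et al. is studied with uniform weights on the neighborhood complex of a geometric network in a torus of dimension $d\ge2$. Ordinary agents share a bias, a small anchoring coefficient $\lambda$ and an environmental sensitivity $\gamma$, and they respond to groups of $k$ neighbors. The torus is assumed large, and the neighborhoods dense and evenly populated, in terms of $\lambda$. Under these assumptions, the smallest fraction of zealots that can shift the average opinion by a fixed amount is of exact order $\lambda^{p/2}$, where $p=(1+d\gamma\tau)/(1-\gamma\tau)$ and $\tau$ is an explicit function of $d$ and $k$. The exponent is $1/2$ for pairwise interactions, and higher-order effects produce every value between $1/2$ and $1$. The lower bound holds for all placements of the zealots, and a hierarchical placement attains it up to a constant factor. The proof rests on a capacity estimate that compares the update rule with the $p$-Laplace equation.

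## I. Introduction

A central task of opinion dynamics is to explain how individual responses determine the stability of a collective opinion. In the DeGroot and Friedkin–Johnsen models [1], [2], agents average the opinions they hear, so distant opinions attract them strongly. Mei et al. replaced the average by the weighted median and analyzed the resulting dynamics [3], [4]. Zhang et al. added prejudice [5], and Cheng and Mei characterized consensus in populations that mix the two mechanisms [6].

Chen et al. [7] introduced higher-order effects into the median model. Social groups are simplices, each group holds a weighted mean of its members' opinions, and an agent combines the median of its neighbors with the median of the groups around it. They gave sufficient conditions for convergence and consensus.

These results do not quantify robustness, which is a main reason for using the median. Its natural measure is the *critical mass*: the smallest fraction of committed agents, or zealots, that can overturn an established opinion. For naming games, this quantity has been studied through mean-field theory, simulation and experiment [8], [9], and group interactions have been found to change it [10].

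This work determines the order of the critical mass in the model of [7] on dense, evenly populated spatial networks with uniform weights and identical ordinary agents. For a small anchoring coefficient $\lambda$, it is

$$\lambda^{p/2},\qquad p=\frac{1+d\gamma\tau}{1-\gamma\tau},$$

with $\tau$ given by (3) below. Higher-order effects therefore change the exponent itself. In the plane, with groups of two neighbors, the critical mass passes from $\lambda^{1/2}$ to $\lambda^{7/8}$ as $\gamma$ grows from $0$ to $1$.

Several earlier ideas enter the analysis. Hartenstine and Rudd [11] characterized planar $p$-harmonic functions by mixtures of a median and a mean, and Peres and Sheffield [12] obtained the $p$-Laplacian from a game. Lemma III.3 is an expansion of this type for the median of group means, which is a generalized Hodges–Lehmann statistic [13]. That many small obstacles act through their total capacity is the principle of Cioranescu and Murat [14].

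The closest threshold result is due to Calder, Slepčev and Thorpe [15]. They showed, under conditions on the radius $r$ of a random geometric graph, that random labels of density much smaller than $r^p$ are forgotten by the minimizer of the graph $p$-Dirichlet energy. They proved the converse for $p=2$. There, $p$ is chosen in advance and the energy drives the proof. Here, $p$ emerges from a rule that is not defined by an energy, and the placement is adversarial. A continuum limit alone does not suffice, because the zealots act at the scale of the interaction radius.

Under Assumption III.1 below, the contributions are as follows.

1. For every placement of a fraction $\rho$ of zealots, the average opinion shifts by at most $C\lambda^{-p/2}(\rho+\varepsilon^p)$, where $\varepsilon$ measures the unevenness of the population.
2. A suitably placed fraction of order $\lambda^{p/2}$ brings every agent within any prescribed distance of the zealots' opinion.
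3. Consequently, when $\varepsilon$ is a small enough multiple of $\sqrt\lambda$, the critical mass is determined up to constant factors.

Section II fixes notation. Sections III-A and III-B describe the model, Section III-C treats arbitrary placements, and Section III-D constructs efficient ones. Section IV gives examples and Section V concludes. The lemmas are proved in the Appendix.

## II. Notation

*1. Geometry and constants.* $B(y,t)$ is the closed Euclidean ball, and $B_t=B(0,t)$. Sets and functions on the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$ are identified with their periodic lifts to $\mathbb R^d$. The letters $c,C$ denote positive constants that depend only on $d,k,\gamma$ and may change from line to line. Other dependence is indicated.

*2. Operators.* For a unit vector $e$, let $P_e=I+(p-2)ee^\top$. Where $\nabla\psi\ne0$, put

$$\mathcal L\psi=\operatorname{tr}\big(P_{\nabla\psi/|\nabla\psi|}D^2\psi\big).$$

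The $p$-Laplacian $\Delta_p\psi=\operatorname{div}(|\nabla\psi|^{p-2}\nabla\psi)$ is understood weakly. It equals $|\nabla\psi|^{p-2}\mathcal L\psi$ where $\psi$ is smooth with nonzero gradient.

The Poisson kernel $\kappa_s(y)=c_ds(s^2+|y|^2)^{-(d+1)/2}$ has integral one. It satisfies $\kappa_s*\kappa_t=\kappa_{s+t}$ and $|D^j\kappa_s|\le C_js^{-j}\kappa_s$.

*3. Weighted median.* A weighted median of finitely many values is a number such that the values strictly below it, and those strictly above it, each carry weight at most $1/2$. The medians form an interval. $\mathrm{Med}_i$ denotes the point of this interval nearest to $x_i$.

## III. Committed Minorities under Environmental Influence

### A. Model Setup

Fix integers $d,k\ge2$ and $\gamma\in[0,1]$. The agents form a set $V\subset\mathbb T$ of $n$ points, with density $n_0=n/L^d$. The neighborhood of agent $i$ is $N_i=V\cap B(i,r)$.

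The simplicial complex consists of the sets of at most $k$ agents that lie in a common neighborhood. The environments of $i$ are the $k$-element subsets of $N_i$. The matrices of [7] are taken uniform:

- row $i$ of $\boldsymbol W$ is uniform on $N_i$;
- $\boldsymbol Ax$ lists the mean opinions of the simplices;
- row $i$ of $\boldsymbol M$ is uniform on the environments of $i$.

**Definition III.1.** The population is *$\varepsilon$-uniform* if $\mathbb T$ can be partitioned into congruent cubes of diameter at most $\varepsilon r$, each containing between $1-\varepsilon$ and $1+\varepsilon$ times the average number of agents per cube.

**Assumption III.1.** The population is $\varepsilon$-uniform with $0<\varepsilon\le\lambda^{1/2}$, and $L/r\ge\lambda^{-1/2}$.

The anchoring coefficient $\lambda$ will be small. Every ball or cube of diameter at least $r/2$ then contains a number of agents comparable to $n_0$ times its volume. Only the ratio $L/r$ affects the network, so the proofs use the unit of length for which

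$$r=\sqrt\lambda,\qquad L\ge1.$$

### B. Opinion Updating Rule

A set $Z\subset V$ of *zealots* has anchoring coefficient $1$ and bias $1$. The remaining, *ordinary*, agents have anchoring coefficient $\lambda$ and bias $0$. The rule of [7] becomes

$$x_i(t+1)=\begin{cases}1,&i\in Z,\\(1-\lambda)E_i(x(t)),&i\notin Z,\end{cases}\tag{1}$$

$$E_i(x)=(1-\gamma)\mathrm{Med}_i(x;\boldsymbol W)+\gamma\,\mathrm{Med}_i(\boldsymbol Ax;\boldsymbol M).\tag{2}$$

**Lemma III.1.** For every $\lambda\in(0,1]$, system (1) has a unique equilibrium $x^Z$. It lies in $[0,1]^V$ and attracts every trajectory.

Write $\bar x^Z=n^{-1}\sum_ix_i^Z$. Without zealots, this average is zero.

**Definition III.2.** The *critical mass* at level $\theta\in(0,1)$ is

$$\rho_c(\theta)=\min\{|Z|/n:\ \bar x^Z\ge\theta\}.$$

Let $\varrho(t)=(1-t^2)_+^{(d-1)/2}$, and let $\varrho^{*j}$ be its $j$-fold convolution. Define

$$\tau=\frac{\int t^2\varrho(t)\varrho^{*(k-1)}(t)\,dt}{\int\varrho(t)\varrho^{*(k-1)}(t)\,dt},\qquad p=\frac{1+d\gamma\tau}{1-\gamma\tau},\qquad\alpha=\frac{1-\gamma\tau}{2(d+1)}.\tag{3}$$

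**Lemma III.2.** One has $0<\tau<1/(d+2)$. Hence $p=1$ if $\gamma=0$, and $1<p<2$ if $\gamma>0$. Moreover, $\tau=1/(2d+1)$ for $k=2$, and $\tau\to1/(d+2)$ as $k\to\infty$.

The next lemma explains the origin of $p$. It holds for any radius $r<L/2$.

**Lemma III.3.** There are $c,C$ with the following property. Let $i\in V$ and $\psi\in C^4(B(i,r))$, and write $\|\cdot\|$ for the supremum over this ball. Suppose that $g=|\nabla\psi(i)|>0$, that $r\|D^2\psi\|\le cg$, and that $\varepsilon\le\zeta\le c$. If $x_j\le\psi(j)$ for all but at most $\zeta|N_i|$ agents $j\in N_i$, then

$$E_i(x)\le\psi(i)+\alpha r^2\mathcal L\psi(i)+C\Big(\frac{r^3\|D^2\psi\|^2}{g}+r^4\|D^4\psi\|+\zeta rg\Big).\tag{4}$$

If instead $x_j\ge\psi(j)$ with the same number of exceptions, the reverse inequality holds with $-C$ in place of $C$.

### C. Analyzing Arbitrarily Placed Zealots

For $\gamma>0$, the equilibrium will be bounded by the solution $\varphi$ of a $p$-Laplace equation with a source $f$. The source must compensate both for the zealots and for the error in (4), and this error depends on $\varphi$. The next lemma resolves the circularity while only doubling the mass of the source.

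For a function $\varphi$, write $\sigma=|\nabla\varphi|^{p-2}\nabla\varphi$ and $\nu=\nabla\varphi/|\nabla\varphi|$. Terms containing $D\nu$ are set to zero where $\nabla\varphi=0$.

**Lemma III.4.** Let $\gamma>0$ and $s,\mu\in(0,1]$. Let $\beta$ be a positive bounded measurable function on $\mathbb T$. There are a smooth $f>0$ and a $C^1$ function $\varphi\ge0$ on $\mathbb T$ such that

$$-\Delta_p\varphi+\mu\varphi=f,\tag{5}$$

$$|D^jf|\le C_js^{-j}f\quad(j\ge1),\qquad\int_{\mathbb T}f\le2\int_{\mathbb T}\beta,\tag{6}$$

$$\kappa_s*\beta\le f,\qquad\kappa_s*Q\le Cf,\tag{7}$$

where

$$Q=s|\sigma||D\nu|^2+f+\mu\varphi+\frac{|\nabla\varphi|^p}{(1+\varphi)^2}.$$

**Lemma III.5.** These functions satisfy $\mu\min(\varphi,1)\le Cf$ everywhere. If $\varphi(o)\le1$ and $f_0=f(o)$, then $f_0\le Cs^{-p}$, and at least one of the following holds.

(i) $|\nabla\varphi|\le C(sf_0)^{1/(p-1)}$ on $B(o,s)$.

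(ii) The slope $g=|\nabla\varphi(o)|$ satisfies $sf_0\le Cg^{p-1}$ and $g^p\le Cf_0$. On $B(o,s)$, the function $\varphi$ is smooth and

$$|D^2\varphi|^2\le Cf_0g^{3-p}/s,\qquad|D^4\varphi|\le Cf_0g^{2-p}/s^2.$$

The constants in both lemmas are independent of $s,\mu,\beta$ and $L$. In case (i) the gradient may vanish, and the following lemma replaces (4).

**Lemma III.6.** Let $\gamma>0$ and $\Theta\ge1$. There is $K_0=K_0(\Theta)$ with the following property. Suppose that the interaction radius is $1/K$ with $K\ge K_0$, that $L\ge1$, and that $\varepsilon\le1/(KK_0)$. Then no $x\in\mathbb R^V$ and $\psi\in C^1(B_1)$ satisfy all of these conditions:

(a) $|\nabla\psi|\le\Theta$ and $\Theta^{-1}\le-\Delta_p\psi\le\Theta$ in $B_1$.

(b) Every ordinary $i\in B_1$ has $x_i\le E_i(x)$ and $|Z\cap N_i|\le|N_i|/(KK_0)$.

(c) Every ordinary $i\in B_1$ has $x_i\le\psi(i)$, with equality for an ordinary agent at the origin.

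The pairwise case has a separate, combinatorial proof.

**Lemma III.7.** If $\gamma=0$, Assumption III.1 holds and $\lambda$ is small enough, then $\bar x^Z\le C\lambda^{-1/2}|Z|/n$.

**Theorem III.1 (Resilience).** There are $\lambda_0,C>0$, depending only on $d,k,\gamma$, such that under Assumption III.1 with $\lambda\le\lambda_0$, every $Z\subset V$ satisfies

$$\bar x^Z\le C\lambda^{-p/2}\Big(\frac{|Z|}{n}+\varepsilon^p\Big).$$

*Proof.* By Lemma III.7, we may assume $\gamma>0$. We choose $K$ large, then $\Lambda$ large, then $\mu$ small, all depending only on $d,k,\gamma$. Until the last paragraph, $c$ and $C$ do not depend on these choices. Take $\lambda_0$ so small that $s=Kr\le1$. Apply Lemma III.4 with

$$\beta(y)=\Big(\frac\Lambda r\Big)^p\Big(\varepsilon^p+\frac{|Z\cap B(y,3s)|}{n_0r^d}\Big).$$

Write $x=x^Z$. We claim that $x_i\le\varphi(i)$ for all ordinary $i$.

Suppose instead that $m=\max_{i\notin Z}(x_i-\varphi(i))$ is positive and attained at $o$. Then $\varphi(o)<1$, so Lemma III.5 applies. The equilibrium equation gives

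$$E_o(x)-x_o=\lambda E_o(x)\ge\lambda x_o>r^2\varphi(o).\tag{8}$$

Let $\zeta$ be the maximum of $\varepsilon$ and the fractions $|Z\cap N_i|/|N_i|$ for $i\in V\cap B(o,s)$. Each fraction is at least its own $p$th power, so $\beta\ge c(\Lambda\zeta/r)^p$ on $B(o,s)$. By (7) and $f_0\le Cs^{-p}$,

$$\zeta\le\frac{Crf_0^{1/p}}{\Lambda}\le\frac{C}{\Lambda K}.\tag{9}$$

By (6), there is $c_1>0$ with $c_1f_0\le f\le f_0/c_1$ on $B(o,s)$. Consider three cases.

*Case 1: alternative (ii) holds.* Here $r|D^2\varphi|\le Cg/K$, so Lemma III.3 applies to $\varphi+m$. From (9) and $g^p\le Cf_0$, we have $\zeta rg\le Cr^2f_0g^{2-p}/\Lambda$. Therefore

$$E_o(x)-x_o\le r^2g^{2-p}\Big(\alpha\mu\varphi(o)-\alpha f_0+\frac{Cf_0}{K}+\frac{Cf_0}{\Lambda}\Big)\le\alpha r^2g^{2-p}\Big(\mu\varphi(o)-\frac{f_0}2\Big).$$

The left side is positive, so $f_0<2$ and hence $g\le C$. The right side is then at most $C\mu r^2\varphi(o)$. For small $\mu$, this contradicts (8).

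*Case 2: alternative (i) holds and $\mu\varphi(o)\ge c_1f_0/4$.* Put $g=(sf_0)^{1/(p-1)}$. Since $f_0\le C$ and $p<2$,

$$g\le Csf_0\le CKr\mu\varphi(o).$$

By (9), more than half of the neighbors of $o$ are ordinary, and more than half of its environments contain no zealot. Thus

$$E_o(x)-x_o\le Crg\le CK\mu r^2\varphi(o).$$

For small $\mu$, this also contradicts (8).

*Case 3: alternative (i) holds and $\mu\varphi(o)<c_1f_0/4$.* With the same $g$, we have $sg=(s^pf_0)^{1/(p-1)}\le Cf_0$. For small $\mu$, it follows that $\mu\varphi\le c_1f_0/2$ on $B(o,s)$. The function

$$\psi(y)=\frac{\varphi(o+sy)+m}{sg}$$

therefore satisfies condition (a) of Lemma III.6, with $\Theta$ independent of $K,\Lambda,\mu$.

Rescale positions in the same way and divide opinions by $sg$. Condition (c) holds by the choice of $o$. Condition (b) and the bound on $\varepsilon$ follow from (1) and (9) once $\Lambda$ is large. For $K\ge K_0(\Theta)$, this contradicts Lemma III.6.

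The claim follows. By Lemma III.5, ordinary agents satisfy $x_i\le Cf(i)/\mu$. By (6), $f$ varies by a bounded factor on each cube of Definition III.1. Hence

$$\bar x^Z\le\frac{|Z|}n+\frac{C}{\mu L^d}\int_{\mathbb T}\beta\le\frac{|Z|}n+\frac{C\Lambda^p}{\mu r^p}\Big(\varepsilon^p+K^d\frac{|Z|}n\Big).$$

Since $r^p=\lambda^{p/2}$, the theorem follows. ∎

### D. Analyzing Well-Placed Zealots

For $\gamma>0$, the bound is attained by small solid clusters of zealots whose spacing grows with the distance from a hub. The hub creates an opinion gradient, and the clusters maintain it against the anchoring.

**Lemma III.8.** For each $\delta\in(0,1)$, there are $\lambda_\delta,C_\delta>0$ and $c_\delta\in(0,1/4]$ with the following property. Let Assumption III.1 hold with $\lambda\le\lambda_\delta$, in units where $r=\sqrt\lambda$. For every $o\in\mathbb T$, there is $Z_o\subset V$ with $|Z_o|\le C_\delta n_0r^p$ such that

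$$Z\supset Z_o\quad\Longrightarrow\quad x_i^Z\ge1-\delta\ \text{ for all }i\in V\cap B(o,c_\delta).$$

**Theorem III.2 (Takeover).** Let Assumption III.1 hold.

(i) For $\delta\in(0,1)$ and $\lambda\le\lambda_\delta$, there is a set $Z$ with $|Z|\le C_\delta\lambda^{p/2}n$ such that $x_i^Z\ge1-\delta$ for every agent.

(ii) If $\lambda$ is small enough and $C\lambda^{p/2}(L\sqrt\lambda/r)^{-d}\le\rho\le1$, there is a set $Z$ with $|Z|\le\rho n$ and

$$\bar x^Z\ge c\min(1,\rho\lambda^{-p/2}).$$

*Proof.* (i) Cover $\mathbb T$ by at most $C_\delta L^d$ balls of radius $c_\delta$. Take the union of the corresponding sets $Z_o$.

(ii) Use Lemma III.8 with $\delta=1/2$. The torus contains $J_0\ge\max(1,cL^d)$ disjoint balls of radius $c_{1/2}$. Place hubs at the centers of

$$J=\min\big(J_0,\lfloor\rho L^d/(C_{1/2}r^p)\rfloor\big)$$

of these balls. This uses at most $\rho n$ zealots. The lower bound on $\rho$ gives $J\ge cL^d\min(1,\rho r^{-p})$. Each chosen ball contains at least $cn_0$ agents, all with opinion at least $1/2$. ∎

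**Corollary III.1 (Critical mass).** For each $\theta\in(0,1)$, there are $c_\theta,C_\theta,\lambda_\theta>0$ such that, under Assumption III.1 with $\lambda\le\lambda_\theta$ and $\varepsilon\le c_\theta\sqrt\lambda$,

$$c_\theta\lambda^{p/2}\le\rho_c(\theta)\le C_\theta\lambda^{p/2}.$$

Moreover, under the hypotheses of Theorem III.2(ii) and for $\rho\ge\varepsilon^p$,

$$c\min(1,\rho\lambda^{-p/2})\le\max_{|Z|\le\rho n}\bar x^Z\le C\min(1,\rho\lambda^{-p/2}).$$

*Proof.* For small $c_\theta$, the term $\varepsilon^p$ contributes at most $\theta/2$ in Theorem III.1. This gives the lower bound on $\rho_c$. The upper bound is Theorem III.2(i) with $\delta=1-\theta$. The last statement combines Theorems III.1 and III.2(ii). ∎

## IV. Examples

### A. Admissible Networks

A cubic grid with spacing at most $\varepsilon r/\sqrt d$ is $\varepsilon$-uniform. By the Chernoff bound, $n$ independent uniform points are $\varepsilon$-uniform with probability tending to one if the mean degree is at least $C\varepsilon^{-d-2}\log n$.

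The critical mass estimate therefore holds with high probability on random geometric networks with $L/r\ge\lambda^{-1/2}$ and mean degree at least $C_\theta\lambda^{-(d+2)/2}\log n$. The zealots may be chosen after the network is revealed.

### B. Values of the Exponent

For $k=2$, formula (3) gives $p=(2d+1+d\gamma)/(2d+1-\gamma)$. Some values of the exponent $p/2$ follow.

| Setting | $\gamma=0$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|
| $d=2,\ k=2$ | $1/2$ | $2/3$ | $7/8$ |
| $d=3,\ k=2$ | $1/2$ | $17/26$ | $5/6$ |
| $d=2$, limit as $k\to\infty$ | $1/2$ | $5/7$ | $1$ |

By Lemma III.2 and continuity in $\gamma$, every exponent in $[1/2,1)$ occurs in every dimension $d\ge2$.

For comparison, replace the medians by means, and suppose that every neighborhood contains exactly a fraction $\rho$ of zealots. Ordinary agents then settle at $(1-\lambda)\rho/(\lambda+(1-\lambda)\rho)$, which is of order one once $\rho$ is of order $\lambda$. Strong reliance on large groups thus brings the exponent arbitrarily close to that of averaging.

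## V. Conclusion

On dense, evenly populated spatial networks with uniform weights and identical ordinary agents, the critical mass of the higher-order weighted median model is of order $\lambda^{p/2}$. Any fixed positive environmental sensitivity lowers it, relative to the pairwise model, by an unbounded factor as $\lambda\to0$.

Several questions remain. The proofs do not identify the constants, or show that $\lambda^{-p/2}\rho_c(\theta)$ has a limit. They require the degree to grow as $\lambda$ decreases. Networks of bounded degree, networks without spatial structure and heterogeneous ordinary biases are not covered.

## Appendix

Besides weak comparison and interior Schauder estimates, the proofs use the following published results. In the first three, $1<p<2$.

**(F1)** [16], [17] If $-\Delta_pv=F$ in $B_4$ with $F$ bounded, then $\nabla v$ is Hölder continuous on $B_3$, with an exponent depending only on $d,p$. Its Hölder norm is at most $C(\int_{B_4}|\nabla v|^{p-1}+\|F\|_\infty)^{1/(p-1)}$. This is usually stated with the $L^p$ norm of $\nabla v$; the standard interpolation and iteration argument lowers the exponent.

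**(F2)** [18] If $v\ge0$ and $-\Delta_pv\le F$ in $B_8$, then $\sup_{B_4}v\le C(\int_{B_8}v+\|F\|_\infty^{1/(p-1)})$.

**(F3)** [19] Let $v$ be upper semicontinuous on a domain, with values in $[-\infty,\infty)$ and not identically $-\infty$. Suppose that $\mathcal Lq(y)\ge0$ whenever a $C^2$ function $q$ touches $v$ strictly from above at $y$ with $\nabla q(y)\ne0$. Then $v$ is $p$-subharmonic. In particular, on a compactly contained ball, $v$ lies below every continuous $p$-harmonic function that dominates it on the boundary.

**(F4)** [20] A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has closed graph and nonempty convex values.

### A. Proof of Lemma III.1

The endpoints of a median interval are nondecreasing in the data and commute with adding constants. The same is therefore true of $E$. Applying $E$ to

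$$x'-\|x-x'\|_\infty\mathbf 1\le x\le x'+\|x-x'\|_\infty\mathbf 1$$

shows that $E$ is nonexpansive, as in [6]. The map (1) is thus a $(1-\lambda)$-contraction, and it preserves $[0,1]^V$. ∎

We also use that $E(tx)=tE(x)$ for all real $t$, which follows from the definition.

### B. Proof of Lemma III.2

By induction, $\varrho^{*j}$ is even and strictly decreasing on $[0,j]$. Indeed, for $0<t<j+1$,

$$(\varrho^{*(j+1)})'(t)=\int_0^1\varrho'(u)\big(\varrho^{*j}(t-u)-\varrho^{*j}(t+u)\big)\,du<0.$$

Chebyshev's association inequality now gives $\tau<\int t^2\varrho/\int\varrho=1/(d+2)$.

For $k=2$, the weight in (3) is $(1-t^2)^{d-1}$, whose normalized second moment is $1/(2d+1)$. Finally, the local limit theorem gives $\varrho^{*j}(t)/\varrho^{*j}(0)\to1$ uniformly on $[-1,1]$. ∎

### C. Proof of Lemma III.3

Normalize so that $i=0$, $r=1$, $\psi(0)=0$ and $g=1$. Write $\psi(y)=e\cdot y+w(y)$ with $e=\nabla\psi(0)$, and put $b=\|D^2\psi\|$. Then $|w|,|\nabla w|\le b$ on $B_1$. Extend $w$ to $\mathbb R^d$ with the same bound and Lipschitz constant.

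For $\ell\in\{1,k\}$, let $(Y_1,\dots,Y_\ell)$ be uniform in $\Omega=(B_1)^\ell$. Put

$$S=\frac1\ell\sum_je\cdot Y_j,\qquad W=\frac1\ell\sum_jw(Y_j).$$

Let $\bar w$ be the average of $W$ over the section $\Omega_0=\Omega\cap\{S=0\}$. We claim that, for small $b$ and $|t|$,

$$\Pr(S+W>t)=\tfrac12+c_\ell(\bar w-t)+O\big((b+|t|)^2\big),\qquad c_\ell>0.\tag{10}$$

The events $\{S+W>t\}$ and $\{S>0\}$ differ only in the slab $|S|\le b+|t|$. In this slab, replace $\Omega$ by the orthogonal cylinder over $\Omega_0$. The change in volume is $O((b+|t|)^2)$, because $\Omega$ is convex and contains the unit ball. Next replace $W$ by its value at the projection onto $\{S=0\}$. This changes $W$ by $O(b(b+|t|))$, and so changes the volume by the same order. Integration in the normal direction gives (10).

By $\varepsilon$-uniformity, a uniform neighbor can be coupled with $Y_j$ so that both lie in the same cube with probability $1-O(\varepsilon)$. Sampling without replacement changes probabilities by at most $k^2/|N_i|=O(\varepsilon)$. Outside an event of probability $C\zeta$, the mean opinion of a uniform $\ell$-subset of $N_i$ is therefore at most $S+W+2\varepsilon$.

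Take $t=\bar w+C'(b^2+\zeta)$, with $C'$ large and then $c$ small. By (10), more than half of the $\ell$-subsets have mean at most $t+2\varepsilon$. Every median of these means is thus at most $\bar w+C(b^2+\zeta)$.

It remains to compute $\bar w$. Under the uniform law on $\Omega_0$, the variable $Y_1$ is symmetric, so the cubic Taylor term averages to zero. The second moment $\tau_\ell$ of $e\cdot Y_1$ is $0$ for $\ell=1$ and $\tau$ for $\ell=k$. Given $e\cdot Y_1=u$, the orthogonal component is uniform in a $(d-1)$-ball of radius $\sqrt{1-u^2}$. Hence

$$\bar w=\frac12\Big(\tau_\ell\,\partial_{ee}\psi+\frac{1-\tau_\ell}{d+1}(\Delta\psi-\partial_{ee}\psi)\Big)(0)+O(\|D^4\psi\|).$$

Combining $\ell=1$ and $\ell=k$ with weights $1-\gamma$ and $\gamma$ gives the main term $\alpha\mathcal L\psi(0)$, by (3). The reverse inequality follows on replacing $x,\psi$ by $-x,-\psi$. ∎

### D. Proof of Lemma III.4

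Let $\mathcal F$ be the set of smooth $f\ge0$ satisfying (6), where $C_j$ are the constants of the Poisson kernel. It is convex and compact in $C^\infty(\mathbb T)$.

For $f\in\mathcal F$, convex minimization gives a unique solution $\varphi_f$ of (5). Comparison gives $\varphi_f\ge0$ and $\|\varphi_f-\varphi_{f'}\|_\infty\le\|f-f'\|_\infty/\mu$. By (F1), the map $f\mapsto\varphi_f$ is continuous into $C^1$. By Schauder estimates, $\varphi_f$ is smooth on $U=\{\nabla\varphi_f\ne0\}$, and convergence of sources gives $C^2$ convergence on compact subsets of $U$. Thus $Q=Q_f$ is pointwise lower semicontinuous in $f$.

*Step 1: the integral of $Q$.* Testing (5) with $1$ and with $\varphi/(1+\varphi)$ gives

$$\int\mu\varphi=\int f,\qquad\int\frac{|\nabla\varphi|^p}{(1+\varphi)^2}\le\int f.$$

The remaining term is handled by a weighted second-derivative estimate of the kind used in [21]. Write $g=|\nabla\varphi|$, $H=D^2\varphi$ and $\Pi=I-\nu\nu^\top$. On $U$,

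$$D\sigma=g^{p-2}P_\nu H,\qquad D\nu=\Pi H/g,\qquad\nabla g=H\nu.\tag{11}$$

Let $X=\chi(g)\nu$, where $\chi$ is smooth, nondecreasing, zero near $0$ and at most $1$. Then $X$ is smooth and compactly supported in $U$. Since $P_\nu\ge(p-1)I$,

$$\operatorname{tr}(D\sigma DX)=\chi|\sigma|\operatorname{tr}(D\nu P_\nu D\nu^\top)+\chi'g^{p-2}\,\nabla g\cdot P_\nu\nabla g\ge(p-1)\chi|\sigma||D\nu|^2.$$

Integration by parts and (5) give

$$\int\operatorname{tr}(D\sigma DX)=\int\operatorname{div}\sigma\operatorname{div}X=\int\chi\,(\nu\cdot\nabla f-\mu g)\le\frac Cs\int f.$$

Let $\chi$ increase to $1$ on $(0,\infty)$. Together these bounds yield $\int Q_f\le C_0\int f$ for a constant $C_0$.

*Step 2: the fixed point.* Assign to $f\in\mathcal F$ the set

$$\big\{f'\in\mathcal F:\ f'\ge\kappa_s*(\beta+Q_f/(2C_0))\big\}.$$

This set is convex. By Step 1, it contains the convolution on the right. The graph of the correspondence is closed by lower semicontinuity and Fatou's lemma. A fixed point, given by (F4), satisfies (7). ∎

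### E. Proof of Lemma III.5

Put $F=f-\mu\varphi$. By (11), $gD\nu$ controls every component of $H$ except $\nu^\top H\nu$, and (5) determines that component. Hence, on $U$,

$$|D\sigma|\le C(|\sigma||D\nu|+|F|).\tag{12}$$

The right side is integrable. The field $\sigma$ is continuous and vanishes off $U$. Cutting it off where $|\sigma|$ is small and passing to the limit shows that $\sigma\in W^{1,1}(\mathbb T)$, with $D\sigma=0$ almost everywhere off $U$.

*Step 1: bounds on $f$ and $\varphi$.* Fix any point $o$. On $B(o,8s)$, the source is comparable to $f_0$ by (6), and the average of $Q$ is at most $Cf_0$ by (7).

The function $v=2-2(|y-o|/s)^{p/(p-1)}$ vanishes on $\partial B(o,s)$ and satisfies $-\Delta_pv+\mu v\le Cs^{-p}$ inside. By comparison, there is $C_*\ge1$ such that $f_0>C_*s^{-p}$ implies $\varphi(o)\ge2$.

If $f_0\le C_*s^{-p}$, then (F2) and $p<2$ give

$$\sup_{B(o,4s)}\mu\varphi\le C\big(f_0+(s^pf_0)^{1/(p-1)}\big)\le Cf_0.\tag{13}$$

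Otherwise $f_0\ge1$. In both cases $\mu\min(\varphi(o),1)\le Cf_0$. From now on assume $\varphi(o)\le1$, so that $f_0\le C_*s^{-p}$ and (13) hold.

*Step 2: the alternative.* Let $\bar g^{\,p-1}$ be the average of $|\sigma|$ on $B(o,4s)$. Put $\omega^2=sf_0/\bar g^{\,p-1}$, and let $\omega_0$ be a small constant. If $\omega\ge\omega_0$, including the case $\bar g=0$, then (F1) gives alternative (i).

Suppose that $\omega<\omega_0$, and rescale:

$$u(y)=\frac{\varphi(o+sy)-\varphi(o)}{s\bar g}.$$

For the rest of the proof, $\sigma$, $\nu$, $U$ and $F=-\Delta_pu$ refer to $u$. Put $q=|\sigma||D\nu|^2+|F|$. Then (7) and (13) give

$$\kappa_1*q(0)\le C\omega^2,\qquad|F|\le C\omega^2\ \text{ on }B_4.\tag{14}$$

The average of $|\sigma|$ on $B_4$ is $1$, so (12) gives $\int_{B_4}|D\sigma|\le C\omega$. By Poincaré's inequality, $\sigma$ is within $C\omega$ of a constant unit vector $e_0$ in $L^1(B_4)$. By (F1), $\sigma$ has a fixed modulus of continuity on $B_3$. For small $\omega_0$, it follows that $|\nabla u-e_0|\le1/2$ on $B_3$.

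In particular, $g=|\nabla\varphi(o)|$ is comparable to $\bar g$, and $sf_0\le Cg^{p-1}$. Since $\varphi\ge0$, moving from $o$ in the direction $-e_0$ shows that $sg\le C\varphi(o)$. Thus $\varphi\le C$ on $B(o,3s)$, and the last term of $Q$ gives $g^p\le Cf_0$.

We also have $\mu sg\le Cf_0$. Hence $F=\tilde f-\tilde\mu u$, where $\|\tilde f\|_{C^j(B_3)}\le C_j\omega^2$ and $0\le\tilde\mu\le C\omega^2$. The equation is uniformly elliptic on $B_3$. Schauder estimates bound each derivative of $u$ on $B_{5/2}$ by a constant, and hence each derivative of $F$ by a constant times $\omega^2$.

Each $\partial_ju$, minus its average, solves a linear elliptic equation whose coefficients have bounded derivatives. By (12) and (14), $\|D^2u\|_{L^2(B_3)}\le C\omega$. Poincaré's inequality and interior estimates now give

$$\|D^2u\|_{C^3(B_2)}\le C\omega.\tag{15}$$

It remains to improve the bound on $D^4u$ from $\omega$ to $\omega^2$.

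*Step 3: a constant-coefficient equation.* Fix $y\in B_1$ and put $e=\nu(y)$. Define on all of $\mathbb R^d$ the matrix field

$$G=D\sigma P_e-(D\sigma P_e)^\top-FP_e.$$

Since $\operatorname{div}\sigma=-F$, we have, in distributions,

$$\operatorname{div}(P_e\nabla\sigma_j)=\sum_l\partial_lG_{jl}.$$

By (11), $D\sigma P_\nu$ is symmetric. In the first two terms of $G$, we may therefore replace $P_e$ by $P_e-P_\nu$. With (12) and (15), this yields

$$|G|\le C(|\sigma||D\nu||\nu-e|+|F|),\qquad\|G\|_{C^3(B_2)}\le C\omega^2.\tag{16}$$

The fundamental solution $\Gamma$ of $\operatorname{div}(P_e\nabla\cdot)$ satisfies $|D^j\Gamma(z)|\le C_j|z|^{2-d-j}$ for $j\ge1$. Apply its representation formula to $\sigma$ cut off at radius $R$, and differentiate three times in $B_1$. Since $\sigma$ and $G$ are periodic, the terms containing derivatives of the cutoff tend to zero as $R\to\infty$.

Split $G$ with a second cutoff, equal to $1$ on $B_{3/2}$ and supported in $B_2$. Put the three derivatives on $G$ in the near part and on the kernel in the far part. This gives

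$$\sup_{B_1}|D^3\sigma|\le C\omega^2+C\int(1+|z|)^{-d-2}|G(y+z)|\,dz.\tag{17}$$

*Step 4: the far field.* We claim that, for $y+z\in U$,

$$|\sigma(y+z)|\,|\nu(y+z)-\nu(y)|^2\le C(1+|z|)^2\int_0^1q(y+tz)\,dt.\tag{18}$$

Let $a=|\sigma(y+z)|$, and let $J$ be the arclength integral of $q$ over the segment from $y+z$ to $y$. If $|\sigma|$ stays in $[a/2,2a]$ on the segment, Cauchy–Schwarz bounds the left side of (18) by $2|z|J$. Otherwise, integrate (12) until $|\sigma|$ first reaches an endpoint of this interval. This gives

$$a/2\le C(a|z|J)^{1/2}+CJ,$$

so $a\le C(1+|z|)J$. Both cases imply (18).

By (16) and (18),

$$|G(y+z)|\le C(1+|z|)\Big(q(y+z)+\int_0^1q(y+tz)\,dt\Big).$$

The integral in (17) is thus at most

$$C\kappa_1*q(y)+C\int_0^1\kappa_t*q(y)\,dt.$$

The left side of (17) does not depend on $y$, so we may average over $y\in B_1$. We have $\mathbf 1_{B_1}\le C\kappa_1$, and $\kappa_1*\kappa_t=\kappa_{1+t}\le2\kappa_1$ for $t\le1$. By (14), it follows that $|D^3\sigma|\le C\omega^2$ on $B_1$.

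Finally, $\nabla u$ is a smooth function of $\sigma$ there. In the chain rule for its third derivatives, each term without $D^3\sigma$ has at least two factors of size $O(\omega)$, by (15). Hence $|D^4u|\le C\omega^2$ on $B_1$. Undoing the rescaling in this bound and in (15) gives alternative (ii). ∎

### F. Proof of Lemma III.6

Suppose that such configurations exist along a sequence $K_0\to\infty$. Subtract constants so that $\psi(0)=0$. By (F1), a subsequence of the functions converges locally in $C^1$. Its limit, still denoted $\psi$, satisfies $-\Delta_p\psi\ge1/\Theta$.

Following Barles and Souganidis [22], let $v(y)$ be the largest upper limit of opinions along subsequences of ordinary agents that converge to $y$. Then $v$ is upper semicontinuous, $v\le\psi$ and $v(0)=0$.

Let a quadratic polynomial $q$ touch $v$ strictly from above near $y$, with $\nabla q(y)\ne0$. Along a subsequence, $x-q$ has local maxima over ordinary agents at points $i\to y$. By (b) and Lemma III.3,

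$$0\le\alpha\mathcal Lq(i)+O(1/K+1/K_0).$$

Hence $\mathcal Lq(y)\ge0$. The same holds for $C^2$ test functions, by adding a small multiple of $|\cdot-y|^2$ to the Taylor polynomial.

Let $h$ be the $p$-harmonic function in $B_{1/2}$ with boundary values $\psi$. By (F3) and comparison, $v\le h\le\psi$. Thus $w=\psi-h$ is nonnegative and locally Lipschitz, and $w(0)=0$. We show that this is impossible, even at a critical point of $\psi$.

Put $J=|\nabla\psi|^{p-2}\nabla\psi-|\nabla h|^{p-2}\nabla h$. Then $-\operatorname{div}J\ge1/\Theta$. Since $p/(p-1)>2$, the standard monotonicity inequality for the inverse flux map gives

$$J\cdot\nabla w\ge c|J|^{p/(p-1)}.$$

Take a cutoff $\chi$ supported in $B_{1/4}$ and equal to $1$ near the origin. For $m>p$ and $t>0$, test with $(t-w)_+\chi^m$. Young's and Hölder's inequalities give

$$I:=\int(t-w)_+\chi^m\le C\int(t-w)_+^p\chi^{m-p}\le Ct^{p-1}I^{1-p/m}t^{p/m},$$

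where $C$ may depend on $m$ and $\Theta$. Hence $I\le Ct^{1+m(p-1)/p}$.

On the other hand, $w(0)=0$ and the Lipschitz bound give $I\ge c't^{d+1}$ for some $c'>0$ and all small $t$. Choosing $m>dp/(p-1)$ and letting $t\to0$ gives a contradiction. ∎

### G. Proof of Lemma III.7

Write $x=x^Z$ and $N=n_0r^d$. Let

$$T_i=|\{j\in N_i:\ x_i\le x_j<x_i/(1-\lambda)\}|.$$

If $i$ is ordinary and $x_i>0$, its median is $x_i/(1-\lambda)$. At most half of its neighbors lie below this value, so

$$\sum_{j\in N_i}\operatorname{sgn}(x_j-x_i)\ge T_i.$$

Multiply by $x_i$ and sum over all agents, bounding the zealots' terms trivially. Since the network is undirected,

$$\sum_{\text{edges }ij}|x_i-x_j|+\sum_ix_iT_i\le CN|Z|.\tag{19}$$

Partition $\mathbb T$ into cubes of diameter between $r/2$ and $r$. The agents of a cube form a clique $S$ of size comparable to $N$. Let $q$ be a median of their opinions. A median minimizes total absolute deviation, so the edges inside $S$ contribute at least $\frac12|S|\sum_{i\in S}|x_i-q|$ to (19).

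If at least half of $S$ has $|x_i-q|\ge\sqrt\lambda\,q$, this contribution is at least $c\sqrt\lambda\,q|S|^2$.

Otherwise, at least half of the opinions lie within $\sqrt\lambda\,q$ of $q$. Divide this range into at most $C\lambda^{-1/2}$ intervals of length at most $\lambda q/2$. If $x_i\le x_j$ lie in the same interval, then $j$ is counted in $T_i$. By Cauchy–Schwarz, $\sum_{i\in S}x_iT_i\ge c\sqrt\lambda\,q|S|^2$.

Since $\sum_Sx_i\le|S|q+\sum_S|x_i-q|$, in both cases $S$ contributes at least $cN\sqrt\lambda\sum_Sx_i$ to the left side of (19). Summing over the cubes proves the lemma. ∎

### H. Proof of Lemma III.8

Work in $\mathbb R^d$ with $o=0$, and write $x=x^Z$. Call $\psi$ *strict at $i$* if it meets the regularity and gradient hypotheses of Lemma III.3 and, with the constant of that lemma,

$$\alpha\mathcal L\psi(i)>1+C\big(r\|D^2\psi\|^2/g+r^2\|D^4\psi\|+g\big).\tag{20}$$

If $\psi$ is strict at an ordinary agent $i$, then $i$ cannot maximize $\psi-x$ over $N_i$. Otherwise, Lemma III.3 with $\zeta=\varepsilon\le r$ would give $E_i(x)-x_i>r^2$, whereas $E_i(x)-x_i=\lambda E_i(x)\le r^2$.

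**The case $\gamma=0$.** Let $Z_o$ consist of the agents in $B_{Kr}$ and in the shell $R\le|y|\le R+r$. The function $\psi=1-2R+|y|$ has $\mathcal L\psi=(d-1)/|y|$. It is strict for $Kr<|y|<R$ if $K$ is large and $R\le\delta/2$ is small.

For small $r$, we have $\psi\le1$ on $B_{R+r}$. Hence $\psi-x$ has no positive maximum on that ball, and $x\ge1-\delta$ on $B_R$. The number of zealots is at most $Cn_0r$, as required.

**The case $\gamma>0$.** We prove that $x_i\ge\Psi(i)$ for all agents, where $\Psi(y)=1-\delta-|y|$. Replacing $\delta$ by $\delta/2$ then gives the lemma. Put

$$h=r^{(d-p)/(d-1)}.$$

Both $h$ and $r/h$ tend to zero with $\lambda$.

For $q>0$ and $0<a<b$, define

$$H(t)=\int_t^bu^{-q}\Big(3+\frac au-\frac ub\Big)du,\qquad\xi(t)=\frac at+\frac tb.$$

On $[a/2,2b]$, we have $t^{-q}\le-H'\le5t^{-q}$ and $|H^{(j)}|\le C_qt^{1-q-j}$ for $1\le j\le4$. Moreover,

$$H''+\frac qtH'=t^{-q-1}\xi(t).\tag{21}$$

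*Step 1: the effect of one cluster.* Call $z$ a *center* if all agents in $B(z,Kr)$ are zealots. We show that the following holds for $K=K(\delta)$ large and $\lambda$ small.

> Let $\Phi$ be 2-Lipschitz, with $\Phi\le1-\delta/2$ everywhere and $\Phi\le x$ on $V$. Then $\Phi(i)<x_i$ for every agent within distance $h$ of a center.

Take $q=(d-1)/(p-1)>1$, $a=Kr$ and $b=2h$. With $t=|y-z|$, put

$$\psi(y)=\Phi(z)-6h+9(2h)^qH(t),\qquad Kr/2\le t\le3h.$$

For $t\ge2h$, we have $\psi\le\Phi$. Since $h^q=r^{q-1}$, we also have $\psi\le1-\delta/2+CK^{1-q}\le1$ throughout the annulus.

For $Kr<t<2h$, the slope $g$ is at least $9$, and (21) gives

$$\mathcal L\psi\ge\frac{cg}t\Big(\frac{Kr}t+\frac t{2h}\Big).$$

The right side of (20) is at most $C(g/t)(r/t+t)$. Thus $\psi$ is strict there, and $\psi-x$ has no positive maximum on the annulus.

For $Kr<t\le h$, it follows that $x\ge\psi\ge\Phi(z)+3h>\Phi$. For $t\le Kr$, we have $x=1>\Phi$. This proves the assertion.

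*Step 2: the placement.* Let $\eta=\eta(\delta)>0$ be small. For each $R=2^jh\le1$ with $j\ge0$, put

$$\ell_R=(\eta^2h^{d-1}R)^{1/d}\le\eta^{2/d}R.$$

Choose a maximal $\ell_R$-separated subset of the annulus $\{R\le|y|<2R\}$. It has at most $C\eta^{-2}(R/h)^{d-1}$ points.

Let $Z_o$ consist of the agents within distance $Kr$ of these points or of the origin. The total number of chosen centers is at most $C\eta^{-2}h^{1-d}=C\eta^{-2}r^{p-d}$. Hence $|Z_o|\le C_\delta n_0r^p$.

*Step 3: comparison with the cone.* Suppose that $\Psi-x$ has a positive maximum $m$, attained at $i_0$. Then $|i_0|<1$. By Step 1 applied to $\Psi-m$, the agent $i_0$ is farther than $h$ from every center. It therefore lies in one of the annuli, and that annulus contains a center $z$ with $h<|i_0-z|\le\ell_R$.

Put $e=\nabla\Psi(z)$ and $t(y)=|P_e^{-1/2}(y-z)|$. Then

$$|y-z|\le t(y)\le(p-1)^{-1/2}|y-z|.$$

Use $H$ with $q=d-1$, $a=h$ and $b=2(p-1)^{-1/2}\ell_R$, and let

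$$w(y)=\eta h^{d-1}H(t(y)).$$

Let $\hat w$ be the same function with $t$ truncated to $[a/2,b]$. It is nonnegative, $C\eta$-Lipschitz and at most $C\eta b$. It is positive at $i_0$ and vanishes for $t\ge b$.

The maximum $m'$ of $\Psi+\hat w-x$ therefore exceeds $m$, and is attained at an agent $i$ with $t(i)<b$. For small $\eta$, the function $\Phi=\Psi+\hat w-m'$ meets the hypotheses of Step 1. Hence $t(i)>h$. Also, $i$ is ordinary because $x_i=\Phi(i)<1$.

On $N_i$ we have $w\le\hat w$, with equality at $i$. Thus $i$ maximizes $\psi-x$ over $N_i$, where $\psi=\Psi+w$. It suffices to show that $\psi$ is strict at $i$.

Write $t=t(i)\in(h,b)$, $\xi=\xi(t)\le2$ and $S=\eta h^{d-1}t^{-d}$. By (21), $\operatorname{tr}(P_eD^2w(i))=S\xi$. The choice of $\ell_R$ gives

$$\frac1R\le C\eta S(t/b)^d\le C\eta S\xi.$$

For small $\eta$, the ball $B(z,2b)$ lies in $\{|y|\ge R/2\}$, where $|D^j\Psi|\le C_jR^{1-j}$. Consequently,

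$$|\nabla\psi(i)-e|\le C\big(t/R+\eta(h/t)^{d-1}\big)\le C\eta^{2/d}\xi,$$

$$\|D^2\psi\|\le CS,\qquad\|D^4\psi\|\le CS/t^2.$$

It follows that

$$\mathcal L\psi(i)\ge S\xi-C/R-C\eta^{2/d}S\xi\ge S\xi/2.$$

Since $St\le\eta$ and $R\le1$, the right side of (20) is at most

$$C+CSr/t\le C(\eta+r/h)S\xi.$$

In addition, $g\ge1/2$ and $r\|D^2\psi\|\le Cr/h$. Choosing first $\eta$ and then $\lambda$ small makes $\psi$ strict at $i$. This is a contradiction, so $x\ge\Psi$. ∎
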